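# ATTRACTING CYCLES AND STABLE SLOW CONVERGENCE OF THE SELF-ADAPTIVE STEP SIZE FOR LINEAR SPLIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear equation $Ax=b$, the self-adaptive step size for split equilibrium problems is an under-relaxed Polyak step. Its known worst-case trajectories are unstable, and it is usually much faster than its guarantee. We prove that the worst-case order of convergence can nevertheless be stable. For every relaxation factor $\tau\in(0,1)$, there are three-dimensional problems, with arbitrarily large condition number $\kappa$ of $A^*A$, on which the method needs order $\kappa\log(1/\varepsilon)$ iterations from an open set of starting points. This holds for an open dense set of ratios of the two large singular values in an explicit range. It survives small perturbations of the spectrum, the relaxation factors and the residuals. On the same problems, for large $\kappa$, small random errors in the residuals force the slow rate almost surely from every starting point other than the solution. The constants depend on $\tau$, the ratio and the error level, but not on $\kappa$. Applications to relaxed steepest descent and to inertial algorithms are given.

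**Keywords.** Attracting cycle; Inertial algorithm; Lower bound; Polyak step size; Split equilibrium problem.

## 1. INTRODUCTION

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Given bifunctions $F_1$ on $C$ and $F_2$ on $Q$, the Split Equilibrium Problem (SEP) [1] asks for $\hat x\in C$ with $A\hat x\in Q$ and
$$F_1(\hat x,x)\ge0\quad\forall x\in C,\qquad F_2(A\hat x,y)\ge0\quad\forall y\in Q.$$
The case $F_1=F_2=0$ is the split feasibility problem of Censor and Elfving [2].

In 2012, López et al. [3] solved the latter problem with a step size of Polyak type [4], which requires no estimate of $\|A\|$. In 2021, Alakoya, Owolabi and Mewomo [5] used this rule in a strongly convergent inertial algorithm for the SEP and a common fixed point problem. With $T$ a resolvent of $F_2$, their step at the point $w_n$ is
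$$\gamma_n=\tau_n\frac{\|(T-I)Aw_n\|^2}{\|A^*(T-I)Aw_n\|^2},\qquad 0<\inf\tau_n\le\sup\tau_n<1.$$
One of their motives is speed, since steps restricted by $\|A\|$ are short and self-adaptive steps can be long.

The basic test of this expectation is the case $C=H_1$, $Q=\{b\}$, $F_1=F_2=0$. The self-adaptive iteration is then
$$x_{n+1}=x_n-\tau\frac{\|r_n\|^2}{\|A^*r_n\|^2}A^*r_n,\qquad r_n=Ax_n-b.\tag{1.1}$$
Polyak's classical step is $\tau=1/2$. If $\kappa$ is the condition number of $A^*A$, then (1.1) reduces the error by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, as a well-chosen constant step does.

The residuals of (1.1) obey the same recursion as the gradients in relaxed steepest descent. For $\tau=1$, Akaike [6] showed that this recursion settles into a zigzag. In 2002, Raydan and Svaiter [7] reported large gains from relaxation. Pronzato, Wynn, Zhigljavsky and Haycroft [8, 9] found that, for $\tau<1$, the limiting direction loses stability when $\kappa$ is large. In their computations it gives way to chaotic orbits with far better rates; see also [10, 11].

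In 2025, He et al. [12] constructed two-dimensional trajectories of the scaled Polyak step with contraction factor exactly $(\kappa-1)/(\kappa+1)$. They proved that the trajectory for the classical step is unstable when $\kappa$ is large, and concluded that rounding errors largely protect the method from its worst case.

This leads to the following question. For a fixed $\tau\in(0,1)$, does the self-adaptive step beat the order $\kappa$ once exceptional data are discarded, or once small errors are present?

We show that the answer is negative for every $\tau\in(0,1)$. Let $A^*A$ have eigenvalues $\ell<\lambda_1<\lambda_2$, where $\lambda_2/\lambda_1$ belongs to a certain open dense subset of an explicit range and $\ell$ is small.

1. From an open set of starting points, the steps stay bounded independently of $\ell$, and order $\kappa\log(1/\varepsilon)$ iterations are needed. This persists in Hilbert spaces when the eigenvalues spread into narrow clusters, and under arbitrary small perturbations of the factors $\tau_n$ and the residuals (Theorem 3.2).
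2. In dimension three, with small random relative errors in the residuals, the slow rate occurs almost surely from every starting point other than the solution (Theorem 3.3).
3. With constant $\tau_n$ and a summable safeguard sequence, the algorithm of [5] needs at least order $\kappa$ iterations on an open set of data, whatever its inertial bound (Theorem 4.1).

All three results come from attracting cycles of a planar rational map that describes the limit $\ell=0$ (Theorem 3.1). The corresponding map for two eigenvalues has no attracting cycle. The closest results in spirit concern the Barzilai–Borwein rule. Li, Jiang and Hong [13] found an open set of quadratics on which it is not superlinear, and Yang and Yuan [14] determined its worst-case rate.

That a fold returning to a dissipative saddle creates attracting cycles is an idea of Gavrilov and Shilnikov [15] and Newhouse [16]. Most of our work is to prove that such a return occurs for every $\tau$. We use analytic continuation and a shooting argument in the manner of Ważewski [17].

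## 2. PRELIMINARIES

The letters $c$ and $C$ now denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors. A cycle is *attracting* if the derivative of its return map has spectral radius less than one. Uniform convergence of holomorphic functions implies convergence of their derivatives on smaller sets; we use this without comment.

**Lemma 2.1.** [18, 19] *Let $G$ be a real-analytic planar map with a fixed point $p$. Suppose that $DG(p)$ has real eigenvalues $\lambda,\mu$ with $|\lambda|>\max\{1,|\mu|\}$, and let $w$ be an eigenvector for $\lambda$.*

1. *For small $t$, the limit $U(t)=\lim_nG^n(p+\lambda^{-n}tw)$ exists and is analytic. It satisfies $U'(0)=w$ and $G(U(t))=U(\lambda t)$.*
2. *If $|\mu|<1$, the points whose forward orbits stay near $p$ form a regular analytic curve, the local stable curve. It is tangent to the eigenspace of $\mu$, and its orbits converge to $p$.*

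*Both curves depend analytically on analytic parameters. The value $\mu=0$ is allowed.*

**Lemma 2.2.** *In Lemma 2.1, let $|\mu|<\hat\mu<1$. Choose analytic coordinates $(y,e)$ in which the stable curve is $\{y=0\}$ and $U(t)=(t,0)$. For small complex $\eta,e$, put $(y_n,e_n)=G^n(\lambda^{-n}\eta,e)$. Then*
$$y_n\to\eta\,\Pi(e),\qquad |e_n|\le\hat\mu^n|e|,$$
*where $\Pi$ is analytic and has no zeros. If $\mu\ne0$, then $|e_n|\asymp|\mu|^n|e|$. These statements are uniform in $\eta,e$ and locally uniform in the parameters.*

*Proof.* Both axes are invariant, and $G$ is linear on the first. Hence
$$G(y,e)=\big(\lambda y(1+e\,g(y,e)),\ e(\mu+O(|y|+|e|))\big)$$
with $g$ analytic. By induction on $k\le n$, the $k$th iterate has second coordinate at most $\hat\mu^k|e|$ and first coordinate at most $2|\lambda|^{k-n}|\eta|$ in modulus. Both bounds have small sums over $k$, which gives the estimates for $e_n$. By dominated convergence, the product of the factors $1+eg$ tends to the corresponding product $\Pi(e)$ along the orbit of $(0,e)$. □

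**Lemma 2.3.** *Let $0<\tau<1$ and $f(x)=(1-\tau)x-\tau/x$.*

1. *The iterated preimages of $0$ are dense in $\mathbb R$, and $f$ has no attracting cycle.*
2. *The only forward orbit of $-f$ contained in $(0,\infty)$ is the fixed point $\bar x=\sqrt{\tau/(2-\tau)}$.*

*Proof.* In the coordinate $\arctan x$, this Boole-type transformation is a smooth map of the circle $\mathbb R\cup\{\infty\}$ with derivative
$$\frac{(1-\tau)x^2+\tau}{(1-\tau)^2x^2+\tau^2}\ge\frac1{\max\{\tau,1-\tau\}}>1.$$
This proves (1). An orbit as in (2) stays in $(0,\sqrt{\tau/(1-\tau)})$, where $-f$ is monotone. Unless it equals $\bar x$, its angular distance from $\bar x$ grows geometrically, which is impossible. □

We need two topological facts.

A *branch* is the germ of the real part of an irreducible real-analytic plane curve. By Puiseux's theorem [20], it has an injective analytic parametrization by an open interval. With these parametrizations as charts, the branches form a one-dimensional manifold. This manifold is Hausdorff, because distinct branches at a point meet locally only at that point. Every nonconstant real-analytic path lifts to it continuously. Its compact connected subsets are points, arcs or circles.

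The Poincaré–Miranda theorem [21] concerns two continuous functions on a rectangle. If the first has opposite signs on the left and right sides, and the second has opposite signs on the top and bottom, then they have a common zero.

## 3. MAIN RESULTS

Fix $\tau\in(0,1)$ and put $M=AA^*$. Scaling $A$ and $b$ together does not change (1.1), so we normalize
$$\lambda_1=1-\rho,\qquad\lambda_2=1+\rho,\qquad L=\lambda_2/\lambda_1,\qquad 0<\rho<1.$$
We consider the following conditions, with a small $\delta>0$.

- (C1) $|\tau_n-\tau|\le\delta$.
- (C2) $\|\xi_n\|\le\delta\|r_n\|$.
- (C3) The spectrum of $M$ lies in $[0,\ell]\cup[\lambda_1-\delta,\lambda_1+\delta]\cup[\lambda_2-\delta,\lambda_2+\delta]$, where $\ell\le\delta$.

**Algorithm 3.1.**

**Step 0.** Choose $x_0\in H_1$ and put $n=0$.

**Step 1.** With $r_n=Ax_n-b$, form the inexact residual $\tilde r_n=r_n+\xi_n$. Stop if $A^*\tilde r_n=0$.

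**Step 2.** Put
$$\gamma_n=\tau_n\frac{\|\tilde r_n\|^2}{\|A^*\tilde r_n\|^2},\qquad x_{n+1}=x_n-\gamma_nA^*\tilde r_n.$$
Increase $n$ by one and go to Step 1.

The residuals satisfy
$$r_{n+1}=r_n-\gamma_nM\tilde r_n,\qquad\gamma_n=\tau_n\|\tilde r_n\|^2/\langle M\tilde r_n,\tilde r_n\rangle.\tag{3.1}$$

**Remark 3.1.** If $A$ is invertible, $Ax^*=b$ and $\delta$ is small, then
$$\|x_{n+1}-x^*\|^2=\|x_n-x^*\|^2-\gamma_n\big(2\langle r_n,\tilde r_n\rangle-\tau_n\|\tilde r_n\|^2\big)\le(1-c/\kappa)\|x_n-x^*\|^2.$$
Lower bounds of order $\kappa\log(1/\varepsilon)$ are therefore sharp in order.

Take $M=\operatorname{diag}(0,\lambda_1,\lambda_2)$, $\tau_n=\tau$, $\xi_n=0$ and $r=(1,s_1,s_2)$. Up to the sign of the last coordinate, (3.1) becomes the map
$$F(s)=(a_1s_1,a_2s_2),\qquad a_1=1-\gamma\lambda_1,\quad a_2=\gamma\lambda_2-1,\quad\gamma(s)=\tau\frac{1+s_1^2+s_2^2}{\lambda_1s_1^2+\lambda_2s_2^2},\tag{3.2}$$
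defined for $s\ne0$. It commutes with both changes of sign, and
$$F(x,0)=(f(x),0),\qquad F(0,x)=(0,-f(x)).$$
The point $\mathbf q=(0,\bar x)$ is a saddle. Its multipliers are $-(3-2\tau)$ along the vertical axis and $1-2/L$ across it.

We restrict $\rho$ to $J=(1-\tau,\sqrt{1-\tau})$ and put $c_1=\tau-\lambda_1$ and $c_2=\lambda_2-\tau$. Then $0<c_1<c_2$, and
$$a_2\ge\tau L-1>0\quad\text{on the horizontal axis.}\tag{3.3}$$

Near infinity we use $(h,v)=(1/s_1,s_2/s_1)$. In these coordinates,
$$F(h,v)=\Big(\frac h{a_1},\frac{a_2v}{a_1}\Big),\qquad\gamma=\tau\frac{1+h^2+v^2}{\lambda_1+\lambda_2v^2}.$$
The point $\mathbf p=(0,v_*)$, with $v_*=\sqrt{c_1/c_2}$, is fixed. There $\gamma=1$ and $a_1=a_2=\rho$. Let $\bar v$ be the positive zero of $a_2$ on $\{h=0\}$, and put
$$\nu=1-\frac{2(\rho^2-(1-\tau)^2)}{\tau\rho^2},\qquad I_\tau=\{\rho\in J:-\rho^3<\nu<0\}.\tag{3.4}$$
Since $\nu$ decreases from $1$ to $-1$ on $J$, the open set $I_\tau$ is nonempty.

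Five lemmas precede the theorems. The first concerns the two-eigenvalue dynamics, for which attraction to a fixed direction is known [8, 9].

**Lemma 3.1.** *Let $\rho\in J$. The multipliers of $\mathbf p$ are $1/\rho$ and $\nu$. On $\{h=0\}$, the orbit $(v_k)$ of each $v\in(0,\bar v)$ stays in $(0,\bar v)$ and tends to $v_*$. The function*
$$\chi(v)=\prod_{k\ge0}\frac{\rho}{a_1(v_k)}$$
*is positive and analytic on $(0,\bar v)$, and tends to infinity at both ends.*

*Proof.* On $\{h=0\}$, put $m=(\lambda_1+\lambda_2v^2)/(1+v^2)$ and $V=(m-\lambda_1)(\lambda_2-m)$. These are the mean and variance of a probability measure on $\{\lambda_1,\lambda_2\}$, whose third central moment is $2(1-m)V$. The map $F$ reweights this measure by $(1-\tau\lambda/m)^2$. Therefore
$$m'-\tau=(m-\tau)\Big(1-\frac{2\tau V}{(1-\tau)^2m^2+\tau^2V}\Big),\tag{3.5}$$
where a prime denotes the next iterate. At $\mathbf p$ we have $m=\tau$, and the last factor equals $\nu$. Since $V/m^2\le\rho^2/(1-\rho^2)<(1-\tau)/\tau$, that factor lies in $(-1,1)$ whenever $V>0$.

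The interval $(0,\bar v)$ corresponds to $\lambda_1<m<\tau\lambda_2$. As $\tau-\lambda_1<\tau\rho$, it is the part of $(\lambda_1,\lambda_2)$ where $|m-\tau|<\tau\rho$. On it $a_1,a_2>0$, so it is invariant.

By (3.5), the sequence $m_k$ tends either to $\tau$ or to $\lambda_1$. The second limit is impossible, since $m'>m$ for $\lambda_1<m<\tau$. The convergence is geometric and locally uniform for complex $v$, so $\chi$ is analytic and positive.

The weighted inequality of means gives
$$a_1^{\lambda_2/2}a_2^{\lambda_1/2}\le\tfrac12(\lambda_2a_1+\lambda_1a_2)=\rho.$$
Thus $\rho/a_1\ge(v'/v)^{\lambda_1/2}$, and so $\chi(v)\ge(v_*/v)^{\lambda_1/2}$. This settles the left end. At the right end, $v'\to0$ and $\chi(v)\ge\rho\chi(v')$. □

Lemma 2.1 provides the unstable curve of $\mathbf p$. Since $\gamma$ is even in $h$, in the coordinates $(h,v)$ it satisfies
$$U_\rho(t)=(t+O(t^3),\,v_*+O(t^2)),\qquad F(U_\rho(t))=U_\rho(t/\rho),\tag{3.6}$$
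with odd first component and even second component. We regard $U_\rho$ as a curve in the $s$-plane. The functional equation extends it to every $t>0$ for which no earlier point $U_\rho(\rho^jt)$, $j\ge1$, is the origin. Its coordinates are meromorphic in $t$, because $F$ is rational.

Call $\rho$ *connecting* if $U_\rho$ is defined on $(0,\infty)$ and $U_\rho(t)\to\mathbf q$ as $t\to\infty$.

**Lemma 3.2.** *The connecting values in $J$ contain no open interval.*

*Proof.* Let $\Sigma=\{s\ne0:a_1\ge0,\ a_2\ge0\}$. This set is closed in the plane.

*Step 1. If $U_\rho$ stays in $\Sigma$, then $\rho$ is connecting.*

In $\Sigma$ we have $0\le a_1\le1-1/L$ and $(1-\tau)s_2^2\le\tau(1+s_1^2)$. Hence $s_1\to0$ along $U_\rho$, while $s_2$ stays nonnegative and bounded as $t\to\infty$. Every limit point lies on the positive vertical axis, together with its forward orbit. By Lemma 2.3, it is $\mathbf q$. The same argument shows that the convergence is uniform over compact sets of such $\rho$.

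*Step 2. If $\rho\ne1/3$ is connecting, then $\rho>1/3$ and $U_\rho$ stays in $\Sigma$.*

A zero of $a_2$ would send an orbit into the horizontal axis. Hence $a_2>0$ and $s_2>0$ on $U_\rho$. A point of $U_\rho$ with $a_1=0$ is sent into the vertical axis, and therefore to $\mathbf q$ by Lemma 2.3. Such a point satisfies
$$s_2=\frac{\bar x}{L-1},\qquad(1-\tau)s_1^2=\tau\Big(1-\frac{L-\tau}{(2-\tau)(L-1)^2}\Big).\tag{3.7}$$
If $\rho<1/3$, then $L<2$ and (3.7) has no solution. But $a_1$ is positive at $\mathbf p$ and negative at $\mathbf q$, a contradiction.

Let $L>2$. Then (3.7) has one solution $\mathbf z$ up to sign, and it lies off the axes. The map $F$ is a local diffeomorphism at $\mathbf z$. Indeed, $ds_1'=s_1\,da_1\neq0$ there, and $ds_2'=(L-1)\,ds_2\ne0$ along $\{a_1=0\}$. Consequently, the local preimage of the stable curve of $\mathbf q$ is a single branch $\mathcal Z$, along which $a_1$ changes sign. If $U_\rho$ passes through $\mathbf z$, it does so within $\mathcal Z$.

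Pass to the coordinates $(s_1^2,s_2^2)/(1+|s|^2)$, which range over a closed triangle. In them, $U_\rho$ is a path on $[0,\infty]$ from $\mathbf p$ to $\mathbf q$. Near $\mathbf p$ it lies in an analytic curve, parametrized by $t^2$, that crosses a side of the triangle. Near $\mathbf q$ it lies in the stable curve. That curve is the graph of an even function of $s_1$, so it too becomes an analytic curve crossing a side.

Lift this path to the manifold of branches. The path cannot leave the triangle, so its image is an arc whose two endpoints lie over $\mathbf p$ and $\mathbf q$. On this arc, $a_1$ is continuous and positive at both endpoints. It can vanish only at the single point $\mathcal Z$, where it would change sign. Hence it does not vanish.

*Step 3. Continuation.*

Suppose that $(\rho',\rho'')\subset J$ consists of connecting values, with $\rho'$ as small as possible. Using $v_*$ as the parameter in Lemma 2.1, we see that $U_\rho$ extends continuously to $\rho=1-\tau$, where $v_*=0$. By Step 2 and continuity, $U_{\rho'}$ stays in $\Sigma$, so it tends to $\mathbf q$. For $\rho=1-\tau$, however, the curve lies in the horizontal axis. Thus $\rho'\in J$.

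Let $y=0$ be the equation of the stable curve of $\mathbf q$. By the uniformity in Step 1, there is a $T$ such that $y(U_\rho(t))=0$ for $t\in[T,2T/\rho']$ and all $\rho\ge\rho'$ near $\rho'$. By analyticity, this identity also holds for $\rho<\rho'$ near $\rho'$. These values are connecting, contrary to the choice of $\rho'$. □

**Lemma 3.3.** *For $\rho$ in an open dense subset of $I_\tau$, the curve $U_\rho$ meets the local stable curve of $\mathbf q$ at an isolated value of $t$.*

*Proof.* Put
$$Y=\tau+c_1s_1^2-c_2s_2^2,\qquad D=\lambda_1s_1^2+\lambda_2s_2^2,\qquad\omega=\lambda_2s_2^2/D,\qquad\bar Y=\tau(1-\rho^2).$$
Then $\gamma=1+Y/D$, so $a_1=\rho-\lambda_1Y/D$ and $a_2=\rho+\lambda_2Y/D$. Expanding the squares gives
$$Y'=\bar Y-k_1Y-k_2Y^2/D,\qquad(\tau-Y)/D=k_0,\tag{3.8}$$
where
$$k_0=\frac{c_2\omega}{\lambda_2}-\frac{c_1(1-\omega)}{\lambda_1},\qquad k_1=2\rho\big(c_2\omega+c_1(1-\omega)\big)-\rho^2,\qquad k_2=c_2\lambda_2\omega-c_1\lambda_1(1-\omega).$$
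All three functions increase with $\omega$. The zero of $k_0$ corresponds to $v=v_*$, and there $k_1=-\nu\rho^2>0$ and $k_2>0$.

On the strip $0\le Y\le\bar Y$ we have $k_0>0$, and
$$Y'=\bar Y-\Psi(Y,\omega),\qquad\Psi=k_1Y+k_0k_2\frac{Y^2}{\tau-Y}.\tag{3.9}$$
Here $\Psi$ is strictly increasing in $Y$ and nondecreasing in $\omega$. Also $\omega'\ge\omega$ on the strip, because $|a_1|\le a_2$.

By (3.6), $Y(U_\rho(t))$ has a finite limit as $t\to0$. By (3.8), this limit is $\bar Y/(1-\nu\rho^2)\in(0,\bar Y)$. Write $Y_n,\omega_n,D_n$ for the values at $U_\rho(\rho^{-n}t)$, $n\in\mathbb Z$. Let $n(t)$ be the first index with $Y_n\le0$, and call $t$ a *survivor* if there is no such index. By (3.9), $0<Y_n<\bar Y$ for $n<n(t)$.

We claim that a survivor exists. Suppose that $n=n(t)$ is finite. If $Y_n<0$, then $n(\cdot)$ is constant near $t$. If $Y_n=0$, then $\Psi(Y_{n-1},\omega_{n-1})=\bar Y$ and $Y_{n+1}=\bar Y$. Monotonicity gives
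$$Y_{n+2}=\bar Y-\Psi(\bar Y,\omega_{n+1})<0,$$
so $n(\cdot)\in\{n,n+2\}$ near $t$. Thus the non-survivors form an open set, jointly in $(t,\rho)$, on which the parity of $n(t)$ is locally constant. Since $n(\rho t)=n(t)+1$, connectedness of $(0,\infty)$ proves the claim.

Next, the orbit of a survivor tends to $\mathbf q$. Along its forward part, $\omega_n$ is nondecreasing and $D_n\le\tau/k_0(\omega_0)$. If $\lim\omega_n<1$, then $|a_1|/a_2\to1$, and hence $Y_n\to0$. This contradicts (3.9). Thus $\omega_n\to1$ and $s_1\to0$. Every limit point lies on the positive vertical axis, together with its forward orbit, and so equals $\mathbf q$.

If every $t$ survives, Dini's theorem makes this convergence uniform for $t\in[1,1/\rho]$, and $\rho$ is connecting. By Lemma 3.2, non-survivors therefore exist for an open dense set of $\rho$.

For such a $\rho$, take a boundary point of the closed set of survivors, and move it forward until it lies on the local stable curve. Since $Y>0$ near $\mathbf q$, all nearby values of $t$ would survive if they also lay on that curve. By analyticity, the intersection is isolated. □

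**Lemma 3.4.** *Every open interval $I\subset I_\tau$ contains a point $\rho_*$ near which there are analytic functions $t(\rho)>0$ and $d(\rho)$ such that*
$$U_\rho(t(\rho))=(d(\rho),0),\qquad d(\rho_*)=0,\qquad d\not\equiv0,$$
*and $t(\rho)$ is a simple zero of $s_2\circ U_\rho$.*

*Proof.* We shrink $I$ freely. Put $\lambda=-(3-2\tau)$ and $\mu(\rho)=1-2/L$; we may assume $\mu\ne0$ on $I$. Use the coordinates of Lemma 2.2 at $\mathbf q$, with $e=s_1$.

By Lemma 3.3, for uncountably many $\rho$ the function $\Delta(t,\rho)=y(U_\rho(t))$ has a zero of finite order in $t$. Moving forward, we may place it in the neighbourhood where Lemma 2.2 applies. A zero of order $k$ lies in the set $\{\partial_t^{k-1}\Delta=0,\ \partial_t^k\Delta\ne0\}$, which is a countable union of analytic graphs over $\rho$. For some $k$, one graph $t_0(\rho)$ contains uncountably many zeros of order $k$. All lower derivatives of $\Delta$ vanish identically on it. After shrinking $I$, we have
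$$y(U_\rho(t_0+u))=\alpha(\rho)u^k+O(u^{k+1}),\qquad s_1(U_\rho(t_0+u))=\beta(\rho)u^{l}+O(u^{l+1}),$$
where $l\ge0$ and $\alpha,\beta$ have no zeros.

Let $n$ be even, put $u=|\lambda|^{-n/k}\eta$, and apply $F^n$. By Lemma 2.2, locally uniformly for small $\eta\ne0$,
$$y\to\tilde\alpha(\rho)\eta^k,\qquad|s_1|\asymp|\mu(\rho)|^n|\lambda|^{-nl/k},\tag{3.10}$$
with $\tilde\alpha\ne0$. The limit is a regular parametrization of a piece of the vertical axis.

By Lemma 2.3, this piece contains a point that some iterate $F^j$ first sends to the origin. The orbit of that point does not depend on $\rho$. The $j$ factors $a_1$ along it vanish for only finitely many $\rho$, which we exclude. Since $f'$ never vanishes, the limit of $s_2$ after these $j$ further steps has a simple zero in $\eta$.

For large $n$, the implicit function theorem now gives an analytic family of simple zeros of $s_2\circ U_\rho$, over an interval of $\rho$ independent of $n$. At these zeros, $U_\rho=(X_n(\rho),0)$, and $|X_n|$ obeys the second estimate in (3.10). Since $|\mu|$ is nonconstant, $X_n$ is nonconstant for large $n$.

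Fix such an $n$. By Lemma 2.3, there are $\rho_*$ and a least $i$ with $f^i(X_n(\rho_*))=0$. Apply $F^i$ and put $d=f^i\circ X_n$. The zero of $s_2$ remains simple by (3.3). □

**Lemma 3.5.** *Let $\rho_*$ be as in Lemma 3.4. There are $\rho_N\to\rho_*$ for which $F$ has an attracting cycle that avoids the axes and whose basin meets $U_{\rho_N}$. The distance of this cycle from the origin tends to zero.*

*Proof.* We identify points that differ by signs. Near $t_*=t(\rho_*)$, the curve $U_\rho$ is a graph
$$s_1=d(\rho)+\psi_\rho(s_2),\qquad\psi_\rho(0)=0.$$
After reflections, we may assume that $d$ increases just to the right of $\rho_*$ and that $k:=\psi_{\rho_*}'(0)\le0$.

Put $\varepsilon=\rho_*^N$. For $\zeta$ in a compact subset of $(0,\infty)$, define $\rho>\rho_*$ by $d(\rho)=\varepsilon\zeta$. This value is continuous in $\zeta$ and exponentially close to $\rho_*$, so $\rho^N/\varepsilon\to1$. Introduce coordinates $(u,z)$ by
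$$s=(\varepsilon z+\psi_\rho(\varepsilon u),\ \varepsilon u).$$
The graph above becomes $\{z=\zeta\}$, and $s/\varepsilon\to\sigma:=(z+ku,u)$.

*The return map.* Suppose that $\sigma_1,\sigma_2>0$. One application of $F$ sends $s$ to the point near infinity with
$$h=\rho^N\Big(\frac{\lambda_1\sigma_1^2+\lambda_2\sigma_2^2}{\tau\lambda_1\sigma_1}+o(1)\Big),\qquad v=L\frac{\sigma_2}{\sigma_1}+o(1).\tag{3.11}$$
Choose $\hat\nu$ with $|\nu(\rho_*)|<\hat\nu<\rho_*^3$. For $v\in(0,\bar v)$ and $\eta\chi(v)$ near $t_*$,
$$F^N(\rho^N\eta,v)=U_\rho(T_N)+O(\hat\nu^N),\qquad T_N\to\eta\chi(v).\tag{3.12}$$
To see this, use a fixed number of steps to enter the chart at $\mathbf p$, apply Lemma 2.2, and use a fixed number of steps to leave the chart along $U_\rho$. The limit of $T_N$ is linear in $\eta$. Differentiation at $\eta=0$ identifies its coefficient as $\chi(v)$. Both (3.11) and (3.12) hold uniformly on complex neighbourhoods of compact sets.

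Since $k\le0$, the function $x\mapsto Lx/(1+kx)$ maps an interval $(0,x_*)$ onto $(0,\bar v)$, with $1+kx>0$ on $[0,x_*]$. At the parameter $\rho_*$, define
$$\Upsilon(x)=\frac{\lambda_1(1+kx)^2+\lambda_2x^2}{\tau\lambda_1(1+kx)}\ \chi\Big(\frac{Lx}{1+kx}\Big).$$
By Lemma 3.1, $\Upsilon$ tends to infinity at both ends of $(0,x_*)$. Hence there are $x_-<x_+$ with $\Upsilon'(x_-)<0<\Upsilon'(x_+)$.

Let $\phi=s_2\circ U_{\rho_*}$, and choose a small $\beta>0$ such that $\phi'\ne0$ on $[t_*-\beta,t_*+\beta]$. The set
$$B=\{(u,z):z>0,\ x_-\le u/z\le x_+,\ |z\Upsilon(u/z)-t_*|\le\beta\}$$
is a rectangle in the coordinates $u/z$ and $z\Upsilon(u/z)$. By (3.11) and (3.12), on a neighbourhood of $B$ the map $F^{N+1}$ takes the form
$$u'=\varepsilon^{-1}g_N(u,z;\zeta),\qquad z'=\zeta+\varepsilon^2j_N(u,z;\zeta).\tag{3.13}$$
Here $g_N\to\phi(z\Upsilon(u/z))$ and $j_N=O(\hat\nu^N/\varepsilon^3)\to0$. The convergence holds with all derivatives in $(u,z)$, uniformly in $\zeta$.

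*The choice of parameter.* For $(u,\zeta)\in B$, consider the equations
$$\partial_ug_N(u,\zeta;\zeta)=0,\qquad g_N(u,\zeta;\zeta)-\varepsilon u=0.$$
Their left sides converge to $\phi'(\zeta\Upsilon)\Upsilon'$ and $\phi(\zeta\Upsilon)$, with $\Upsilon$ and $\Upsilon'$ evaluated at $u/\zeta$. These limits have strictly opposite signs on the respective pairs of sides of $B$. For large $N$, the Poincaré–Miranda theorem gives a solution $(u_N,\zeta_N)$. Let $\rho_N$ be the corresponding parameter.

*The contraction.* For a small fixed $c>0$, use the norm
$$\|(u,z)\|=\max\{|u|/(c\varepsilon),\ |z|/(c\varepsilon)^2\}.$$
On the unit ball centred at $(u_N,\zeta_N)$, we have $|\partial_ug_N|\le Cc\varepsilon$ and $|\partial_zg_N|\le C$. The derivative of (3.13) therefore has norm at most $Cc+o(1)$ there, with $C$ independent of $c$. The centre moves by $o(1)$.

For small $c$ and large $N$, (3.13) is thus a contraction of the ball into itself. Its fixed point gives an attracting cycle of $F$, of period dividing $2(N+1)$. This point is $O(\varepsilon)$ from the origin and lies off the invariant axes, so the whole cycle avoids them. The centre of the ball lies on $U_{\rho_N}$. □

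We can now prove the main theorems.

**Theorem 3.1.** *For every $\tau\in(0,1)$, there is an open dense set $G_\tau\subset I_\tau$ such that, for $\rho\in G_\tau$, the map (3.2) has an attracting cycle that avoids the axes and whose basin meets $U_\rho$. For a residual set of $\rho\in I_\tau$, it has infinitely many attracting cycles.*

*Proof.* The first property persists under small changes of $\rho$, and it holds densely by Lemmas 3.4 and 3.5. Likewise, for each $n$, an open dense set of parameters has an attracting cycle at distance less than $1/n$ from the origin. Intersect these sets. □

Under (C3), let $E_0,E_1,E_2$ be the spectral projections of $M$ for the three intervals. When $E_0r\ne0$, put
$$s(r)=\big(\|E_1r\|,\|E_2r\|\big)/\|E_0r\|.$$

**Theorem 3.2.** *Let $\tau\in(0,1)$ and $\rho\in G_\tau$. There are a compact set $K\subset(0,\infty)^2$ with nonempty interior and constants $\bar\delta,c,C>0$, depending only on $\tau$ and $\rho$, with the following property. Suppose that (C1)–(C3) hold with $\delta\le\bar\delta$, and that $s(r_0)\in K$. Then Algorithm 3.1 satisfies, for every $n$,*
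$$s(r_n)\in K,\qquad\gamma_n\le C,\qquad\|r_n\|\ge c\,(1-C\ell)^n\|r_0\|.$$
*The factors $\tau_n$ and errors $\xi_n$ may be chosen in any way, including adaptively or at random.*

*Proof.* Write $|F|$ for $F$ followed by coordinatewise absolute values. By Theorem 3.1, $|F|$ has an attracting cycle in $(0,\infty)^2$. Choose a compact neighbourhood $K\subset(0,\infty)^2$ of it with $|F|(K)\subset\operatorname{int}K$.

Suppose that $s=s(r_n)\in K$. Then $\|r_n\|\asymp\|E_jr_n\|$ for $j=0,1,2$. By (3.1) and (C1)–(C3), we have $\gamma_n=\gamma(s)+O(\delta)$ and
$$\|E_0r_{n+1}\|=(1+O(\ell))\|E_0r_n\|,\qquad\|E_jr_{n+1}\|=\big(|a_j(s)|+O(\delta)\big)\|E_jr_n\|\quad(j=1,2).$$
Hence $s(r_{n+1})=|F|(s)+O(\delta)$, which lies in $K$ if $\bar\delta$ is small. Induction proves the first two assertions, and the estimate for $E_0r_{n+1}$ gives the third. □

The next theorem removes the restriction on the starting point. Write $r=(r^0,r^+)\in\mathbb R\times\mathbb R^2$.

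**Theorem 3.3.** *Let $\tau\in(0,1)$, $\rho\in G_\tau$ and $A=\operatorname{diag}(\sqrt\ell,\sqrt{\lambda_1},\sqrt{\lambda_2})$, with $0<\ell<\lambda_1$ and $\kappa=\lambda_2/\ell$. In Algorithm 3.1, let $\tau_n=\tau$ and $\xi_n=\delta\|r_n\|u_n$, where the $u_n$ are independent and uniform in the unit ball.*

*For every sufficiently small $\delta>0$, there are $\kappa_0,c,C>0$, depending only on $\tau,\rho,\delta$, such that the following hold for all $\kappa\ge\kappa_0$ and every starting point with $r_0\ne0$.*

1. *The number of steps with $\gamma_n>C$ is at most a random variable $Z$ satisfying $\mathbb P(Z>k)\le Ce^{-ck}$.*
2. *If $|r_0^0|\ge C\|r_0\|/\kappa$, then $\|r_n\|\ge c^{Z+1}(1-C/\kappa)^n|r_0^0|$ for all $n$.*
3. *In all cases, $\liminf_n\|r_n\|^{1/n}\ge1-C/\kappa$ almost surely.*

*Proof. Step 1. For $\ell=0$, admissible errors can steer every sufficiently large $s$ into $\operatorname{int}K$.*

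Normalize $r=(1,s)$, and identify points up to signs. If $|s|\ge2/\delta$, we may take $\tilde r=(0,\tilde s)$ with $|\tilde s-s|\le\delta|s|/2$. With $M_+=\operatorname{diag}(\lambda_1,\lambda_2)$, the next point is
$$s-\Theta(\tilde s),\qquad\Theta(x)=\tau|x|^2M_+x/\langle M_+x,x\rangle.$$
The map $\Theta$ is a positively homogeneous homeomorphism of $\mathbb R^2\setminus\{0\}$. So there is an $\eta>0$ such that every point within $\eta|s|$ of $s-\Theta(s)$ can be reached. Also $|s-\Theta(s)|\asymp|s|$.

The map $s\mapsto s-\Theta(s)$ acts on directions by (3.5), and does not increase $|m-\tau|$. We can therefore reach the ray $v=v_*$ in a bounded number of steps. On that ray, the map multiplies lengths by $\rho$. In a bounded number of further steps, we can place $h$ in any prescribed class modulo multiplication by powers of $\rho$.

Choose $t_1$ with $U_\rho(t_1)$ in the basin of the cycle. The steps above change $|s|$ by a bounded factor. So, if initially $|s|\ge R_*$ with $R_*$ large, they are all admissible, and by (3.6) one more step lands on a point $U_\rho(\rho^jt_1)$. From there, zero errors lead into $\operatorname{int}K$.

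*Step 2. The number of long steps.*

Fix a small $\epsilon\in(0,\delta)$. Call $r$ *exposed* if $\|r^+\|\le(\delta+\epsilon)\|r\|$. At a residual that is not exposed, $\gamma_n\le\Gamma:=4/(\lambda_1\epsilon^2)$. For small $\delta$, no residual with $s(r)\in K$ is exposed.

At an exposed residual, there is an admissible error with $\tilde r^0=r^0$ and $0<\|\tilde r^+\|\le\epsilon\|r\|$. For $\ell=0$, it gives $|s'|\ge\tau/(2\epsilon)-1$, which exceeds $R_*$ if $\epsilon$ is small. By Step 1, a finite sequence of admissible errors leads from every exposed residual into $\operatorname{int}K$.

Each such passage persists for nearby residuals, nearby errors and small $\ell$. The exposed unit vectors form a compact set. Hence there are $N$ and $p>0$, independent of small $\ell$, such that $K$ is reached within $N$ steps from any exposed residual with probability at least $p$. By Theorem 3.2, it is never left.

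Let $Z$ count the exposed times. The strong Markov property gives $\mathbb P(Z>kN)\le(1-p)^k$. This proves (1).

*Step 3. The rate.*

Put $\mathcal E_n=\langle M_+^{-1}r_n^+,r_n^+\rangle$ and $q=\sqrt{1-\tau/L}$. Take $\delta$ so small that $2\delta+\tau(1+\delta)^2\le1$. Since $\gamma_n\ge\tau/\lambda_2$,
$$\begin{aligned}\mathcal E_{n+1}&\le\mathcal E_n-\gamma_n\big(2\langle r_n^+,\tilde r_n^+\rangle-\tau\|\tilde r_n\|^2\big)\\&\le\mathcal E_n-\gamma_n\big(\|r_n^+\|^2-|r_n^0|^2\big)\le q^2\mathcal E_n+\gamma_n|r_n^0|^2.\end{aligned}\tag{3.14}$$
Let $R_n=\sqrt{\mathcal E_n}/|r_n^0|$. At a time that is not exposed,
$$|r_{n+1}^0|\ge\big(1-C\ell(1+R_n)\big)|r_n^0|.\tag{3.15}$$
Choose $c_0>0$ so that this factor is at least $\sqrt q$ whenever $\ell R_n\le c_0$ and $\ell$ is small. In that case (3.14) gives
$$R_{n+1}\le\sqrt q\,R_n+C.\tag{3.16}$$
At an exposed time, the bound $\gamma_n\ell\le\tau$ gives $|r_{n+1}^0|\ge\frac{1-\tau}2|r_n^0|$ for small $\delta$. Then (3.14) gives $R_{n+1}\le C/\sqrt\ell$.

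For small $\ell$, the condition $\ell R_n\le c_0$ is therefore preserved. Over a run of $k$ times that are not exposed, (3.16) yields $\sum\ell R_n\le C+Ck\ell$. Multiplying (3.15) over at most $Z+1$ runs, and including the exposed steps, proves (2).

Finally, suppose that $\ell R_n>c_0$, allowing $R_n=\infty$. Such a residual is not exposed. With a fixed positive probability, $|u_n^0|\ge1/2$ and $u_n^0r_n^0\le0$. In that event,
$$|r_{n+1}^0|\ge(1-\Gamma\ell)|r_n^0|+c\,\delta\ell\|r_n\|.$$
One such step gives $\ell R_{n+1}\le C$, and each further one gives (3.16). So a bounded number of them leads to $\ell R\le c_0$. This happens eventually with probability one, after which the preceding estimate proves (3). □

Random data do not help in exact arithmetic either.

**Corollary 3.1.** *Let $\tau\in(0,1)$ and $\rho\in G_\tau$. There are positive integers $d_0,d_1,d_2$ with the following property. Let $A$ be a square matrix satisfying (C3) with $\delta\le\bar\delta$ and $\operatorname{rank}E_j=kd_j$, and let the lowest cluster lie in $[\ell/2,\ell]$, $\ell>0$. Take $x_0=0$ and a standard Gaussian $b$. With probability at least $1-Ce^{-ck}$, iteration (1.1) needs at least $c\kappa\log(1/\varepsilon)$ steps to reach $\|r_n\|\le\varepsilon\|b\|$, for every $\varepsilon\le c$. The constants do not depend on $k$ or $\kappa$.*

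*Proof.* Choose $(\sqrt{d_1/d_0},\sqrt{d_2/d_0})\in\operatorname{int}K$. The variables $\|E_jb\|^2$ are chi-square with $kd_j$ degrees of freedom. By Chernoff's bound, $s(r_0)\in K$ with the stated probability. Apply Theorem 3.2. □

## 4. APPLICATIONS

### 4.1. Polyak's step and relaxed steepest descent

For $\varphi(x)=\frac12\|Ax-b\|^2$ with minimum zero, Polyak's step $\varphi/\|\nabla\varphi\|^2$ gives (1.1) with $\tau=1/2$. Its worst-case order is therefore attained on an open set of three-dimensional quadratics and starting points.

Now let $M$ be positive definite, and let $r_n$ be the gradient of $\frac12\langle Mx,x\rangle-\langle b,x\rangle$ at $x_n$. Relaxed steepest descent with an inexact gradient is $x_{n+1}=x_n-\gamma_n\tilde r_n$, with $\gamma_n$ as in (3.1). Its gradients satisfy (3.1), which is all that the proofs above use. Theorems 3.2 and 3.3 and Corollary 3.1 thus hold for this method, with $M$ in place of $AA^*$.

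### 4.2. The inertial viscosity algorithm for the SEP

In [5, Algorithm 3.1], take the first constraint set to be $\mathbb R^3$, and let $Q=\{b\}$ and $F_1=F_2=0$. Let the strict pseudo-contractions and the strongly positive operator be the identity, and let the contraction be zero. With $\tau_n=\tau$, the algorithm reads
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)\big(w_n-\gamma_nA^*(Aw_n-b)\big).\tag{4.1}$$
Here $\gamma_n$ is the self-adaptive step at $w_n$, and the inertial factors satisfy $0\le\theta_n\le\theta$ and $\theta_n\|x_n-x_{n-1}\|\le\delta_n$.

**Theorem 4.1.** *Let $\tau$, $\rho$ and $A$ be as in Theorem 3.3. Let $\theta>0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\delta_n<\infty$. There are a nonempty open set of data $(b,x_0,x_1)$ with $b\ne0$ and a constant $c>0$ such that, for all large $\kappa$ and all admissible $\theta_n$,*
$$\|Ax_n-b\|\ge\tfrac12\|b\|\qquad(1\le n\le c\kappa).$$

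*Proof.* Put $\hat r_n=Aw_n-b=r_n+O(\delta_n)$. Then
$$r_{n+1}=(1-\alpha_n)(\hat r_n-\gamma_nM\hat r_n)-\alpha_nb.\tag{4.2}$$
Fix $n_0$ so that $\alpha_n$ is small for $n\ge n_0$. For $\ell=0$, $\theta_n=0$ and $b=(-\beta,0,0)$, recursion (4.2) is $s\mapsto(1-\alpha_n)F(s)$, up to signs.

Every $s'$ off the axes has a preimage under $F$ off the axes. Indeed,
$$\sum_{j=1}^2\frac{(s_j')^2(\gamma\lambda_j-\tau)}{(\gamma\lambda_j-1)^2}=\tau$$
has a root $\gamma>1/\lambda_1$, and we may take $s_j=s_j'/a_j$. So we can choose $x_1$, proportional to $\beta$, with $s(r_{n_0})\in\operatorname{int}K$. Put $x_0=x_1$.

Take $\beta$ so large that $\sup\delta_n/\beta$ is small. By continuity, $s(r_{n_0})\in K$ for nearby data, small $\ell$ and all admissible $\theta_n$. Moreover, $|r_n^0|/\|b\|$ is close to one for $n\le n_0$.

For $n\ge n_0$, suppose that $s(r_n)\in K$ and $\frac12\|b\|\le|r_n^0|\le2\|b\|$. Then (4.2) is a small relative perturbation of $F$. As in Theorem 3.2, $s(r_{n+1})\in K$ and $\gamma_n\le C$. By (4.1),
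$$|x_{n+1}^0|\le|x_n^0|+\delta_n+C\sqrt\ell\,\|b\|.$$
Hence $|r_n^0+b^0|=\sqrt\ell\,|x_n^0|\le C\sqrt\ell+Cn\ell\|b\|$. For small $\ell$, this sustains the induction up to $n=c/\ell$. □

### 4.3. Constant inertia

By Lemma 2.3, the limiting map for two eigenvalues has no attracting cycle. Inertia can create one.

**Theorem 4.2.** *Let $0<\theta<1$ and $\frac{1+\theta}{1+2\theta}<\tau<1$. Consider (4.1) with $A=\operatorname{diag}(\sqrt\ell,1)$, $\alpha_n=0$ and $\theta_n=\theta$, without the safeguard. For all small $\ell>0$, there is a nonempty open set of $(x_0,x_1)$ on which*
$$\lim_n\frac{\|r_{n+1}\|}{\|r_n\|}=1-\frac{2(1+\theta)}{(1+2\theta)(1-\theta)}\,\ell+O(\ell^2).$$

*Proof.* Write $r_n=(r_n^0,r_n^1)$ and use the state $(X,Y,k)=(r_n^1,r_{n-1}^1,r_{n-1}^0)/r_n^0$. For $\ell=0$, we have $k'=1/(1+\theta-\theta k)$, which fixes $k=1$ with multiplier $\theta$. On $\{k=1\}$,
$$(X',Y')=\big(f((1+\theta)X-\theta Y),\,X\big).$$
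Choose $w$ with $\tau/w^2=1-\tau+1/(1+2\theta)$. The points $\pm(w,-w)/(1+2\theta)$ form a cycle, with step $\gamma=2(1+\theta)/(1+2\theta)$.

At both points, the derivative has characteristic polynomial
$$z^2-a(1+\theta)z+a\theta,\qquad a=f'(w)=2(1-\tau)+\frac1{1+2\theta}.$$
The hypothesis says that $a<1$. The polynomial is then positive at $\pm1$, and its constant term lies in $(0,1)$. So both roots lie in the open unit disc.

After composition with the change of sign of $(X,Y)$, we have an attracting fixed point, which persists analytically for small $\ell$. At that point, $(1-\gamma\ell)(1+\theta-\theta k)k=1$. Thus $1/k=1-\gamma\ell/(1-\theta)+O(\ell^2)$, and $1/k$ is the required limit. □

## 5. EXAMPLES

The following values come directly from the formulas above. No proof in this paper relies on computer experiments.

**Example 5.1.** For Polyak's step, $\tau=1/2$ and $\nu=\rho^{-2}-3$. The condition $\rho\in I_\tau$ becomes $0<3\rho^2-1<\rho^5$. Theorems 3.2 and 3.3 therefore apply to an open dense set of ratios $\lambda_2/\lambda_1$ in $(3.74,3.98)$.

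For $\tau=0.8$, which is used in [5], the condition is $0<1.5\rho^2-0.1<\rho^5$. It includes the ratios in $(1.697,1.701)$.

**Example 5.2.** The experiments in [5] use $(\tau,\theta)=(0.8,0.9)$ and $(0.7,0.8)$, with summable $\delta_n$. Theorem 4.1 covers both choices of parameters.

The corresponding values of $a$ in Theorem 4.2 are $53/70$ and $64/65$. For both pairs, the inertial step without anchor or safeguard has a stable slow zigzag already in dimension two.

## 6. CONCLUSION

No fixed relaxation factor in $(0,1)$ frees the self-adaptive step size from the order $\kappa\log(1/\varepsilon)$, even if a null set of problems and starting points is ignored. The obstruction is an attracting cycle in dimension three. On the problems that carry such a cycle, small random errors make slow convergence almost sure.

The results have three limits. We have not estimated the constants, and the cycles may be long and have thin basins, so there is no conflict with the speed observed in typical experiments. The spectra have gaps. Finally, the factors $\tau_n$ must remain close to a constant. We leave open whether stable slow convergence can occur when the spectrum fills an interval.
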